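\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[titletoc]{appendix}
\usepackage[colorlinks=true,linkcolor=black,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bi}{\mathbf{i}}
\newcommand{\Bias}{\mathrm{Bias}}
\newcommand{\nB}{\binom{n}{\le B}}

\title{The price of exact Shapley explanations\\ in black-box bias mitigation}
\author{Claude}
\date{Autonomous unpublished manuscript}

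\begin{document}
\maketitle

\begin{abstract}
We determine how many evaluations of a black-box model are needed to serve a nearby model together with its exact marginal Shapley values. Consider $n$ binary features and a background dataset of $B$ rows, $2\le B\le 2^{cn}$, any two of which differ in a constant fraction of the features. Almost every dataset of this size qualifies. We prove that the worst-case cost per input is $\nB^{\Theta(1)}$, where $\nB=\sum_{j\le B}\binom nj$. It is therefore polynomial only for bounded $B$, and exponential for $B\ge n$. The upper bound uses a higher-order Hart--Mas-Colell potential derived from Kergin interpolation. The lower bound follows from an uncertainty principle for Shapley values and applies to adaptive, randomized methods. We then consider demographically blind bias mitigation. At the cost of the upper bound, exactly explainable models approximate the optimal bias-performance frontier, given accurate risk and group models and a feature distribution with small atoms. Below the lower bound, there are instances on which they do asymptotically no better than shrinking the scores, although an unexplained blind model is exactly fair and halves the loss of a constant score.
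\end{abstract}

\smallskip
\textbf{Keywords.} ML fairness, ML interpretability, Shapley value, post-processing, query complexity.

\vspace{5pt}
\textbf{AMS subject classification.} 91A12, 68Q17, 41A05, 68T01.

\section{Introduction}

Lenders that score applicants with machine learning (ML) models face two demands at once. They are expected to reduce disparities between protected groups without using the protected attribute as an input. They must also report the factors behind an adverse decision, which is often done with Shapley values.

Franks, Miroshnikov and Kotsiopoulos \cite{FMK} turn these demands into five criteria for a mitigation method: global bias metrics, flexibility in the trained model, demographic blindness, explainability, and fast construction of the bias-performance frontier. They subtract from a trained model a linear combination of functions called encoders, and they assess explainability by the feasibility of computing marginal Shapley values. This leads them to encoders such as additive terms and trees, and to distilling transport-based repairs into tree ensembles. A basic question remains. Is such a restriction unavoidable, or could better encoders reach the best blind frontier and still be explained exactly?

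Without explainability, the blind frontier is well studied. For two groups, the optimal score is characterized by optimal transport in \cite{DG,Lince}, and discretized convex programs are developed in \cite{TCH,XZ}. These solutions are nonlinear functions of a risk model and of a model for group membership.

There is also a large literature on exact Shapley values. They are tractable for tree ensembles with a background dataset \cite{Tree}, for certain circuit classes under product distributions \cite{Arenas}, and for tensor trains \cite{MBK}. Special network architectures deliver them for a single baseline \cite{ShapNet,Harsanyi}. On the other hand, they are \#P-hard even for logistic regression \cite{VdB}, and their query complexity for models of bounded interaction order is studied in \cite{UM}. Many estimators return the exact values of a fitted, structured surrogate; see the discussion in \cite{Odd}.

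These results do not answer the question. The hardness results concern a prescribed model, whereas in bias mitigation we choose the model and can tolerate a small change in its scores. The tractability results concern particular classes, and the failure of one class says nothing about the next. We therefore place no restriction on the form of the post-processed model. We only count the evaluations of a black-box target that are needed, per input, to return a nearby score and its exact Shapley values. Our results are as follows.

\begin{itemize}
\item[$(i)$] \textsc{Upper bound.} Suppose the background is a mixture of $B\le n$ product distributions on a finite domain, such as a dataset of $B$ rows. Then every bounded model is uniformly close to one that can be evaluated and explained exactly, at a cost that is polynomial for fixed $B$ (Theorem \ref{thm:upper}).

\item[$(ii)$] \textsc{Matching lower bound.} For binary features and every dataset of $2\le B\le2^{cn}$ well-separated rows, the optimal cost is $\nB^{\Theta(1)}$ (Theorem \ref{thm:main}). This is our main result. The lower bound holds even if a constant mean-square error is allowed and only one Shapley value is requested.

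\item[$(iii)$] \textsc{Efficient frontiers.} Given accurate risk and group models and small atoms, the frontier of all blind models is approximated at the cost in $(i)$ (Theorem \ref{thm:frontier}). Below the cost in $(ii)$, there are instances on which exact explainability reduces mitigation to shrinking the scores (Theorem \ref{thm:shrink}).
\end{itemize}

Thus the number of background rows, which enters the cost for tree ensembles linearly, enters the exponent for general models. For a single row, the upper bound comes from sampling the potential of Hart and Mas-Colell \cite{HM}. The difficulty with several rows is that their potentials are governed by operators that do not commute. We show that the remainder in Kergin interpolation \cite{Kergin,MM} provides a common multiple of these operators. For the lower bound, we show that some such common multiple must appear in the response of any method to a change of the target at one location.

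Our lower bounds concern black-box access and exact values. They do not affect Monte Carlo estimation \cite{SK}, and they do not apply to algorithms that inspect the structure of the target. The exponents in the two bounds differ by a constant factor, and the constants have not been optimized.

\vspace{5pt}
\noindent{\bf Structure of the paper.} Section \ref{sec:prelim} fixes the notation and the computational model. Sections \ref{sec:upper} and \ref{sec:lower} contain the upper and lower bounds. Section \ref{sec:fair} applies them to bias mitigation. The longer proofs are given in the appendix.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation and hypotheses}

The features take values in a finite set $\cX=\cX_1\times\dots\times\cX_n$. We write $(x_S,z_{-S})$ for the point that agrees with $x$ on $S$ and with $z$ elsewhere. Distances between points are Hamming distances. Note that $\nB=2^n$ for $B\ge n$, and that $2^B\le\nB\le(en/B)^B$ for $B\le n$.

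A \emph{background with $B$ components} is a probability measure
\[
\nu=\sum_{k=1}^B\alpha_k\nu^k,\qquad \nu^k=\nu^k_1\otimes\dots\otimes\nu^k_n,\qquad \alpha_k>0 .
\]
It is a \emph{dataset} if each $\nu^k$ is a point mass, called a row. We let $q$ be the largest number of values that a single feature takes under $\nu$.

\subsection{Distribution-based fairness metrics}

Let $(X,G,Y)$ consist of features in $\cX$, a binary protected attribute and a binary response. Put $\eta(x)=\PP(Y=1|X=x)$ and $\pi(x)=\PP(G=1|X=x)$. A model is \emph{blind} if it is a function of $x$ alone. For $f:\cX\to[0,1]$, let $F_0,F_1$ be the CDFs of $f(X)$ in the two groups. Following \cite{FMK}, define
\begin{equation}\label{eq:bias}
\cL(f)=\E[\ell(f(X),Y)],\qquad \Bias(f)=\int_0^1h\big(F_0(t)-F_1(t)\big)\rho(t)\,dt .
\end{equation}
We assume that $\ell$ is Lipschitz in its first argument, that $h\ge0$ is convex and Lipschitz on $[-1,1]$ with $h(0)=0$, and that $\rho$ is a bounded density. The case $h=|\cdot|$, $\rho=1$ gives the Wasserstein bias $\Bias_{W_1}(f)=\int_\RR|F_0-F_1|\,dt$, which is defined for all real-valued $f$. The \emph{blind frontier} is
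\[
\cL^*(b)=\inf\{\cL(f):\ f:\cX\to[0,1],\ \Bias(f)\le b\},\qquad b\ge0 .
\]

\subsection{Model explainability}

The marginal Shapley value $\varphi^\nu_if(x)$ is the Shapley value of feature $i$ in the game $S\mapsto\E_{z\sim\nu}[f(x_S,z_{-S})]$. The game is linear in $\nu$. Hence $\varphi_i^\nu=\sum_k\alpha_k\varphi_i^k$, where $\varphi_i^k$ corresponds to $\nu^k$. Let $P_i^k$ average a function over its $i$-th argument with respect to $\nu_i^k$, and set
\[
D_i^k=I-P_i^k,\qquad L_k=\sum_iD_i^k .
\]
The next lemma restates the formulas of Owen \cite{Owen} and of Hart and Mas-Colell \cite{HM}.

\begin{lemma}\label{lem:owen}
For all $i$ and $k$,
\begin{equation}\label{eq:owen}
\varphi_i^k=\int_0^1D_i^k\prod_{j\ne i}(P_j^k+tD_j^k)\,dt,\qquad\text{and}\qquad\varphi_i^kL_k=D_i^k .
\end{equation}
\end{lemma}
\begin{proof}
The marginal contribution of $i$ to $S$ is $D_i^k\prod_{j\notin S\cup\{i\}}P_j^kf$, and its Shapley weight is $\int_0^1t^{|S|}(1-t)^{n-1-|S|}dt$. Summing over $S$ gives the first identity. For fixed $k$, the $D_j^k$ are commuting projections. Consider the joint eigenspace on which $D_j^k=1$ exactly for $j\in A$. There $L_k=|A|$, while $\varphi_i^k$ equals $1/|A|$ if $i\in A$ and $0$ otherwise. This gives the second identity.
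\end{proof}

\begin{definition}\label{def:pp}
An \emph{explainable post-processor} for $\nu$ with \emph{budget} $Q$ is an algorithm with query access to a target $g:\cX\to[-1,1]$. It draws a random seed and runs a training stage with at most $2^{n/2}$ queries. After that it is deterministic and keeps no state between inputs. On an input $x$ it makes at most $Q$ further queries, possibly adaptively, and returns
\[
f(x),\quad\varphi_1^\nu f(x),\ \dots,\ \varphi_n^\nu f(x).
\]
Here $f:\cX\to\RR$ is the function defined by the first output, and it may depend on $g$ and the seed in any way.

The post-processor is \emph{accurate} if, for every $g$, with probability at least $3/4$ we have $\|f-g\|_2\le1/2$ under the uniform distribution on $\cX$. We denote by $Q^*(\nu)$ the least budget of an accurate post-processor.
\end{definition}

This model is analogous to local reconstruction in property testing \cite{SS}. It places no limit on running time or memory. For example, it covers corrections by encoders fitted to samples, and arbitrary transformations of calls to $g$ made at inference time.

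\section{Explainable models from higher-order potentials}\label{sec:upper}

By Lemma \ref{lem:owen}, a model of the form $L_ku$ is easy to explain for the component $\nu^k$. To handle all components, we need an operator that has every $L_k$ as a left factor. For a tuple $\bi=(i_1,\dots,i_j)$ of distinct features, put $D_\bi=D^1_{i_1}\cdots D^j_{i_j}$. Assume $B\le n$, and define
\[
\cK=\sum_{\bi=(i_1,\dots,i_B)}D_\bi ,
\]
where the sum runs over all ordered tuples of $B$ distinct features.

\begin{lemma}\label{lem:factor}
For every permutation $\sigma$ of the components,
\begin{equation}\label{eq:factor}
\cK=L_{\sigma(1)}\,(L_{\sigma(2)}-1)\cdots(L_{\sigma(B)}-B+1).
\end{equation}
In particular, $\cK=L_kA_k$ for each $k$, where $A_k$ is a product of $B-1$ such factors, and for every $u:\cX\to\RR$,
\begin{equation}\label{eq:exact}
\varphi_i^\nu(\cK u)=\sum_{k=1}^B\alpha_kD_i^kA_ku .
\end{equation}
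\end{lemma}
\begin{proof}
Operators acting on different features commute, so $\cK$ is symmetric in the components. It suffices to take $\sigma$ to be the identity. Let $\cK_j$ be the sum of $D_\bi$ over tuples of length $j$. Since $P_i^lu$ does not depend on $x_i$, we have $D_i^kD_i^l=D_i^k$. Hence, in the product $D_\bi L_{j+1}$, each of the $j$ features of $\bi$ contributes $D_\bi$, and each other feature extends the tuple. This gives $\cK_jL_{j+1}=\cK_{j+1}+j\cK_j$, and \eqref{eq:factor} follows by induction. Lemma \ref{lem:owen} then gives \eqref{eq:exact}.
\end{proof}

We call $u$ a potential of order $B$. Both $\cK u(x)$ and its Shapley values depend only on the values of $u$ within distance $B$ of $x$. The next theorem shows that, up to terms of low interaction order, inexpensive potentials approximate every model.

\begin{theorem}\label{thm:upper}
Let $\nu$ have $B\le n$ components, let $\eps,\zeta\in(0,1)$, and put $\Gamma=\sum_{j\le B}(q+1)^j\binom nj$. There is an explainable post-processor for $\nu$ with no training stage and with budget
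\[
Q=O\big(\Gamma^3\eps^{-2}\log(2|\cX|/\zeta)\big)
\]
such that, for every $g:\cX\to[-1,1]$, we have $\max_x|f(x)-g(x)|\le\eps$ with probability at least $1-\zeta$. Its queries are nonadaptive, and it uses a number of arithmetic operations polynomial in $Q$. The model $f$ is the sum of $\cK u$, for an explicit potential $u$, and of functions of fewer than $B$ features each.
\end{theorem}
\begin{proof}
See Appendix \ref{app:upper}.
\end{proof}

\begin{remark}
The functions $\cK u$ form a vector space, so they can serve as encoders in the framework of \cite{FMK}, with $u$ any trainable model. If the trained model $f_*$ has its own exact explainer, Theorem \ref{thm:upper} needs to be applied only to the correction.
\end{remark}

\section{Lower bounds for background datasets}\label{sec:lower}

From now on in this section the features are binary. A dataset is \emph{$\delta$-separated} if any two of its rows differ in at least $\delta n$ features. By Hoeffding's inequality, $B$ independent uniform rows are $\frac13$-separated except with probability at most $B^2e^{-n/18}$.

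\begin{theorem}\label{thm:main}
For every $\delta\in(0,1]$ there are $c>0$ and $n_0$ with the following property. If $n\ge n_0$ and $\nu$ is a $\delta$-separated dataset in $\{0,1\}^n$ with $2\le B\le2^{cn}$ rows and arbitrary positive weights, then
\[
\nB^{c}\ \le\ Q^*(\nu)\ \le\ C\nB^{10},
\]
where $C$ is an absolute constant. For fixed $B$ and $\delta$, we have $Q^*(\nu)=\Omega((n/\log n)^B)$ and $Q^*(\nu)=O(n^{3B+1})$. The lower bounds hold even if only the Shapley value of one fixed feature has to be returned.
\end{theorem}

We deduce the theorem from two propositions.

\subsection{An uncertainty principle}

Put $N=n-1$, number the features $0,1,\dots,N$, and write $x=(x_0,y)$. We only use the Shapley value of feature $0$. Let $b^k\in\{0,1\}^N$ be the $k$-th row without its first entry. In this section and in Appendix \ref{app:lower}, $L_k$ acts on functions of $y$:
\begin{equation}\label{eq:Lk}
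L_kw(y)=\sum_{i:\,y_i\ne b_i^k}\big(w(y)-w(y\oplus e_i)\big).
\end{equation}
Let $\partial f(y)=f(1,y)-f(0,y)$. Comparing eigenvalues as in Lemma \ref{lem:owen}, we have
\begin{equation}\label{eq:resolvent}
(I+L_k)^{-1}=\int_0^1\prod_{i=1}^N(P_i^k+tD_i^k)\,dt .
\end{equation}
Since $\partial D_0^k=\partial$, formula \eqref{eq:owen} gives
\begin{equation}\label{eq:dphi}
\partial\varphi_0^\nu f=\sum_k\alpha_k(I+L_k)^{-1}\partial f .
\end{equation}

For $k\ne l$, let $A_{kl}=\{i: b_i^k=0,\ b_i^l=1\}$. We call $y$ \emph{$\tau$-typical} if it has at least $\tau N$ zeros in every set $A_{kl}$. The next result says that a nonzero function and its image under the operator in \eqref{eq:dphi} cannot both be supported on a small set of typical points.

\begin{proposition}\label{prop:unc}
Let $B\ge2$, $\tau\in(0,1]$, and let $\gamma:\{0,1\}^N\to\RR$ be nonzero. Suppose that $\gamma$ and $\sum_k\alpha_k(I+L_k)^{-1}\gamma$ both vanish outside a set $S$ of $\tau$-typical points. Then, for every integer $t$ with $1\le t\le10^{-4}\tau^3N$,
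\begin{equation}\label{eq:Lambda}
|S|\ \ge\ \Lambda_t:=\min\bigg\{\frac{2^t}{B},\ \frac14\Big(\frac{\tau^2N}{96\,t}\Big)^B\bigg\}.
\end{equation}
\end{proposition}
\begin{proof}
See Appendix \ref{app:unc}.
\end{proof}

The proof has three steps. We first show that the contributions of different rows cannot cancel far from $S$. It follows that the top layer of $\gamma$, viewed as a polynomial, is divisible by $B$ different linear forms. If $S$ were too small, a random restriction would bring its degree below $B$.

\subsection{From sparsity to queries}

For $R:\{0,1\}^N\to\{-1,1\}$, consider the target
\[
g_R(x_0,y)=(2x_0-1)R(y).
\]
Let $f_R$ be the model that a given post-processor returns for $g_R$, and put $\psi_R=\frac12\partial f_R$. Let $R^y$ be $R$ with its sign changed at $y$. For independent uniform $R$ and $y$ and a random seed, define
\[
\mathcal E=\{\psi_R(y)=\psi_{R^y}(y)\},\qquad\beta=1-\PP(\mathcal E).
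\]
The involution $R\mapsto R^y$ preserves $\mathcal E$ and, on $\mathcal E$, changes the sign of $R(y)\psi_R(y)$. Hence
\begin{equation}\label{eq:sym}
R(y)\psi_R(y)\ \text{has a symmetric distribution on }\mathcal E .
\end{equation}

\begin{proposition}\label{prop:beta}
The constants $c$ and $n_0$ can be chosen so that the following holds for the datasets of Theorem \ref{thm:main}. Suppose a post-processor returns $\varphi_0^\nu f_R$ exactly for every $R$. If its budget is at most $\nB^c$, then $\beta\le4n^{-c}$. If $B$ is fixed and its budget is at most $c'(n/\log n)^B$, with $c'=c'(B,\delta)>0$ small enough, then $\beta\le1/10$ for large $n$.
\end{proposition}
\begin{proof}
See Appendix \ref{app:beta}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
For $B\le n$, apply Theorem \ref{thm:upper} with $\eps=1/2$, $\zeta=1/4$ and $q\le2$. Since $\Gamma\le3^B\nB\le\nB^3$, both upper bounds follow. For $B>n$, take $f=g$ and query all $2^n$ points.

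For the lower bounds, consider an accurate post-processor. By Jensen's inequality, $\E_y(\psi_R(y)-R(y))^2\le\|f_R-g_R\|_2^2$. So whenever $\|f_R-g_R\|_2\le1/2$, at most a quarter of the points $y$ have $R(y)\psi_R(y)\le0$. Together with \eqref{eq:sym}, this yields
\[
\frac{1-\beta}2\le\PP\big(R(y)\psi_R(y)\le0\big)\le\frac34\cdot\frac14+\frac14=\frac7{16}.
\]
Thus $\beta\ge1/8$. For large $n$, Proposition \ref{prop:beta} rules out both of the budgets considered there.
\end{proof}

\begin{remark}
Some hypothesis on the dataset is needed. The dataset of all $2^n$ rows with equal weights is a product measure, so its cost is polynomial by Theorem \ref{thm:upper}. Replacing this population by a random sample of $n$ rows raises the cost to $2^{\Omega(n)}$.
\end{remark}

\begin{remark}
It also matters that inputs share feature values with the rows. Suppose that no two rows share a value in any column, and that we only explain inputs $x$ which share no value with any row. Apply Theorem \ref{thm:upper} to each row separately to obtain $f_1,\dots,f_B$. Put $f=f_k$ at points that share a value with row $k$ and with no other row, and $f=g$ elsewhere. For row $k$, the games of $f$ and $f_k$ at $x$ differ only at the grand coalition, so
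\[
\varphi_i^kf(x)=\varphi_i^kf_k(x)+\big(g(x)-f_k(x)\big)/n .
\]
The cost is then polynomial in $B$. This construction changes $g$ only at hybrid points, a device that was used in \cite{Slack} to manipulate explanations.
\end{remark}

\section{Bias mitigation with exact explanations}\label{sec:fair}

\subsection{Reaching the blind frontier}

We first combine Theorem \ref{thm:upper} with a discretized convex program in the style of \cite{TCH,XZ} and with derandomization by hashing as in \cite{CNG}.

\begin{theorem}\label{thm:frontier}
Let $\nu$ have $B\le n$ components, and let $\cL$ and $\Bias$ be as in \eqref{eq:bias}. Suppose that $f_*,\hat\pi:\cX\to[0,1]$ satisfy
\[
\E|f_*(X)-\eta(X)|\le\eps,\qquad\E|\hat\pi(X)-\pi(X)|\le\eps,
\]
and that $\sum_x\PP(X=x)^2\le\eps^2$. Given $b\ge0$ and $O(\eps^{-4})$ independent samples of $(X,G,Y)$, one convex program with $O(\eps^{-3})$ variables yields, with probability at least $3/4$, a blind model $f:\cX\to[0,1]$ with
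\[
\Bias(f)\le b+C\eps,\qquad\cL(f)\le\cL^*(b)+C\eps .
\]
The score $f(x)$ and its exact Shapley values require $O(\Gamma^3\eps^{-2}\log|\cX|)$ evaluations of $f_*$ and $\hat\pi$. The constant $C$ depends only on $\ell$, $h$, $\rho$ and $\min_k\PP(G=k)>0$.
\end{theorem}
\begin{proof}
See Appendix \ref{app:frontier}.
\end{proof}

\subsection{Below the price, mitigation reduces to shrinking}

The Wasserstein bias can always be lowered by shrinking the scores toward a constant, which leaves the ranking of applicants unchanged. We now give instances in which cheap explainable models can do essentially nothing else.

Let $X$ be uniform on $\{0,1\}^n$, with the features numbered as in Section \ref{sec:lower}. Let $Y=X_1$, use the squared loss, and take the trained model $f_*(x)=x_1$. With $s(x)=2x_1-1$, define the protected attribute by
\[
\pi_R(x)=\tfrac12+\tfrac14\big(s(x)+g_R(x)\big).
\]
The post-processor knows this construction and has query access to $\pi_R$. Such access also allows it to simulate training samples.

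For every $R$, the pair $(s(X),g_R(X))$ is uniform on $\{-1,1\}^2$. Hence $\PP(G=1)=1/2$, and every function $f$ satisfies
\begin{equation}\label{eq:gap}
\E[f(X)|G=1]-\E[f(X)|G=0]=\E[f\cdot(s+g_R)].
\end{equation}
The shrunken models $\frac12+as$, $0\le a\le\frac12$, have loss $(\frac12-a)^2$ and Wasserstein bias $a$. They trace the curve $\sqrt{\cL}+\Bias_{W_1}=\frac12$, and the only fair one has loss $1/4$.

\begin{theorem}\label{thm:shrink}
Let $n$, $c$ and $\nu$ be as in Theorem \ref{thm:main}. For instance, $\nu$ may be a typical sample of $B$ rows from the law of $X$.
\begin{itemize}
\item[$(i)$] For every $R$, the blind model $f^\circ=f_*-(\pi_R-\frac12)$ is independent of $G$ and has loss $1/8$.
\item[$(ii)$] Every explainable post-processor for $\nu$ with budget at most $\nB^c$ satisfies
\[
\sqrt{\E\,\cL(f_R)}+\E\,\Bias_{W_1}(f_R)\ \ge\ \tfrac12-n^{-c/2},
\]
where the expectations are over a uniformly random $R$ and the seed.
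\end{itemize}
\end{theorem}
\begin{proof}
We have $f^\circ=\frac12+\frac14(s-g_R)$. On each level set of $f^\circ$, the function $s+g_R$ has mean zero. Applying \eqref{eq:gap} to the indicators of these sets gives independence. The loss is $\E(\pi_R-\frac12)^2=1/8$. This proves $(i)$.

For any $f$, the Cauchy--Schwarz inequality gives $\sqrt{\cL(f)}\ge\E[s\,(Y-f)]=\frac12-\E[sf]$. Also, $\Bias_{W_1}(f)$ is at least the difference of means in \eqref{eq:gap}. Adding these bounds,
\begin{equation}\label{eq:tradeoff}
\sqrt{\cL(f_R)}+\Bias_{W_1}(f_R)\ge\tfrac12+\E_x[f_Rg_R]=\tfrac12+\E_y[R(y)\psi_R(y)].
\end{equation}
We may assume that $\E\,\cL(f_R)\le1/4$, as otherwise there is nothing to prove. Since $f_*$ does not depend on $x_0$, we have $\psi_R=\frac12\partial(f_R-f_*)$, and so $\E[\psi_R(y)^2]\le\E\,\cL(f_R)\le1/4$. By \eqref{eq:sym} and Cauchy--Schwarz, $|\E[R(y)\psi_R(y)]|\le\sqrt\beta/2$. A query to $\pi_R$ is equivalent to a query to $g_R$, so Proposition \ref{prop:beta} gives $\sqrt\beta/2\le n^{-c/2}$. Taking expectations in \eqref{eq:tradeoff} and using Jensen's inequality proves $(ii)$.
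\end{proof}

The model $f^\circ$ belongs to the linear family of \cite{FMK} with a single encoder, and it takes one query to evaluate. The entire cost in Theorem \ref{thm:shrink} is therefore due to the explanation.

\begin{appendices}
\section*{Appendix}

\section{Proof of Theorem \ref{thm:upper}}\label{app:upper}

\paragraph{Step 1: Kergin's expansion.}
Extend $g$ to the multilinear function
\[
\bar g(\xi)=\sum_{z\in\cX}g(z)\prod_i\xi_i(z_i),\qquad\xi=(\xi_1,\dots,\xi_n)\in\prod_i\RR^{\cX_i}.
\]
Identify a product measure with its tuple of marginals, and a point $x$ with its point mass. Let $\Sigma_j=\{t\in\RR_+^j:t_1+\dots+t_j\le1\}$, and write $t_0=1-t_1-\dots-t_j$. Fix $x$. Define $I_0(\xi)=\bar g(\xi)$ and, for $1\le j\le B$,
\[
I_j(\xi)=\int_{\Sigma_j}\nabla^j\bar g\Big(t_0\xi+\sum_{k\le j}t_k\nu^k\Big)[x-\nu^1,\dots,x-\nu^j]\,dt .
\]
For fixed $t_1,\dots,t_j$, move the mass $t_0$ from $\nu^{j+1}$ to $x$ and apply the fundamental theorem of calculus. This gives $I_j(x)-I_j(\nu^{j+1})=I_{j+1}(x)$. We obtain the formula of \cite{MM}:
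\begin{equation}\label{eq:kergin}
g(x)=\sum_{j=0}^{B-1}I_j(\nu^{j+1})+I_B(x).
\end{equation}

By multilinearity, at a product probability measure $\xi'$ we have
\[
\nabla^j\bar g(\xi')[x-\nu^1,\dots,x-\nu^j]=\sum_\bi\E_{z\sim\xi'}\big[(D_\bi g)(x_\bi,z_{-\bi})\big].
\]
There are $j!\binom nj$ tuples, and $\Sigma_j$ has volume $1/j!$. Therefore
\begin{equation}\label{eq:prob}
I_j(\xi)=\binom nj\,\E\big[(D_\bi g)(x_\bi,z_{-\bi})\big].
\end{equation}
Here $\bi$ is a uniform tuple of length $j$, $t$ is uniform on $\Sigma_j$, and, given $t$, the coordinates $z_l$ are independent with laws $t_0\xi_l+\sum_{k\le j}t_k\nu_l^k$.

\paragraph{Step 2: An unbiased explainable model.}
For $j<B$ and $\xi=\nu^{j+1}$, the law of $(\bi,z)$ in \eqref{eq:prob} does not depend on $x$. Draw one such pair and put
\[
J_j(x)=\binom nj(D_\bi g)(x_\bi,z_{-\bi}).
\]
This function depends on $j$ features, is bounded by $2^j\binom nj$, and has expectation $I_j(\nu^{j+1})$ at every $x$.

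For the last term, draw $\bi$ of length $B$ and $t\in\Sigma_B$. Give each feature outside $\bi$ an independent label in $\{0,\dots,B\}$ with probabilities $t_0,\dots,t_B$. Let $S$ consist of the features of $\bi$ and those labeled $0$. For a feature $l$ labeled $k\ge1$, draw $z_l\sim\nu_l^k$. Put $g_{S,z}(x)=g(x_S,z_{-S})$. Then \eqref{eq:prob} reads
\[
I_B(x)=\binom nB\E[D_\bi g_{S,z}(x)].
\]
The probability of an outcome $(\bi,S,z_{-S})$ with $\bi$ contained in $S$ is proportional to
\[
\E_t\Big[t_0^{|S|-B}\prod_{l\notin S}\sum_{k=1}^Bt_k\nu^k_l(z_l)\Big],
\]
which does not depend on $\bi$. Thus, given $(S,z_{-S})$, the tuple $\bi$ is uniform among the $B!\binom{|S|}B$ tuples in $S$. For all other tuples, $D_\bi g_{S,z}=0$. Setting
\[
u=\frac{\binom nB}{B!\binom{|S|}B}\,g_{S,z},
\]
we conclude that $\E[\cK u(x)]=I_B(x)$ and $|\cK u|\le2^B\binom nB$.

By \eqref{eq:kergin}, the random function $\hat g=\sum_{j<B}J_j+\cK u$ satisfies $\E[\hat g(x)]=g(x)$ and $|\hat g(x)|\le\Gamma$ for all $x$.

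\paragraph{Step 3: Accuracy and cost.}
Let $f$ be the average of $M=\lceil2\Gamma^2\eps^{-2}\log(2|\cX|/\zeta)\rceil$ independent copies of $\hat g$. Their random choices form the seed. Hoeffding's inequality and a union bound over $\cX$ give the claimed accuracy.

The value and the Shapley values of $J_j$ at $x$ are found by enumeration. Each of its $j$ features takes either its value in $x$ or a background value, so $(q+1)^j$ queries suffice. By \eqref{eq:factor} and \eqref{eq:exact}, $\cK u(x)$ and its Shapley values are obtained from products of $B$ operators, each of which replaces at most one coordinate by a background value. They require $u$ at no more than $\sum_{j\le B}q^j\binom nj$ points, and the operators can be applied one at a time. Hence each copy needs at most $2\Gamma$ queries and polynomially many operations in $\Gamma$, and $Q\le2\Gamma M$. \qed

\section{Proofs of the lower bounds}\label{app:lower}

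Throughout this appendix, $w_k=(I+L_k)^{-1}\gamma$. Let $[b,z]$ be the set of points obtained from $z$ by resetting some coordinates to their values in $b$. By \eqref{eq:resolvent}, $w_k(z)$ is a weighted average of $\gamma$ over $[b^k,z]$.

\subsection{Separating the rows}

\begin{lemma}\label{lem:sep}
Let $\gamma$ and $S$ be as in Proposition \ref{prop:unc}. Suppose that $B|S|<2^t$, and let $j$ be an integer with $2t/\tau\le j\le\tau N/2$. Then each $w_k$ vanishes at all points whose distance from $S$ exceeds $2j$.
\end{lemma}
\begin{proof}
Fix $k$ and such a point $y$. For $l\ne k$ and $y'\in S$, let
\[
A(l,y')=\{i\in A_{kl}:y'_i=0\}.
\]
There are fewer than $2^t$ such sets, each of size at least $\tau N$. If a point $z$ has a one in $A(l,y')$, then $z_i=b_i^l\ne y'_i$ at that coordinate, so $y'\notin[b^l,z]$. Hence a point with a one in every set $A(l,y')$ satisfies $w_l(z)=0$ for all $l\ne k$. If this point also lies outside $S$, then $\sum_l\alpha_lw_l(z)=0$, and so $w_k(z)=0$.

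Call one of these sets \emph{light} if $y$ has at most $j$ ones in it. A light set contains at least $\tau N/2$ coordinates with $y_i=0=b_i^k$. Draw $j$ independent uniform coordinates, and let $J$ be the set of those for which $y_i=b_i^k$. A given light set is missed with probability at most $e^{-\tau j/2}<2^{-t}$. So we can fix $J$, of size $d\le j$, that meets every light set.

For $z\in\{0,1\}^{J^c}$ and $0\le a\le d$, let $U_a(z)$ be the sum of $w_k$ over the points that equal $z$ outside $J$ and differ from $b^k$ in exactly $a$ coordinates of $J$. Define $V_a(z)$ in the same way from $\gamma$. Let $L'$ be the part of \eqref{eq:Lk} that acts outside $J$. Summing the equation $(I+L_k)w_k=\gamma$ over these points gives
\begin{equation}\label{eq:down}
(d-a+1)\,U_{a-1}=(L'+a+1)\,U_a-V_a,\qquad1\le a\le d .
\end{equation}

Let $z$ be within distance $d$ of $y_{J^c}$. Every extension of $z$ to $J$ is within distance $2j$ of $y$, so it lies outside $S$. Thus $V_a(z)=0$ for all $a$. Moreover, $U_d(z)=w_k(\hat z)$, where $\hat z$ is the extension that differs from $b^k$ on all of $J$. This point has a one in each light set, because $J$ meets that set and $b^k$ is zero on it. In any other set, $y$ has more than $j$ ones. These lie outside $J$, and at most $d$ of them have been changed. Hence $\hat z$ has a one in every set $A(l,y')$, and $U_d(z)=0$.

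The operator $L'$ only uses values at distance at most one. By \eqref{eq:down} and downward induction, $U_a$ vanishes within distance $a$ of $y_{J^c}$. In particular, $w_k(y)=U_0(y_{J^c})=0$.
\end{proof}

\subsection{Common multiples of linear forms}

For a finite set $W$, let $\cR_W=\RR[\xi_i:i\in W]/(\xi_i^2:i\in W)$, graded by degree. For $T\subseteq W$, put $\lambda_T=\sum_{i\in T}\xi_i$.

\begin{lemma}\label{lem:alg}
Let $B\ge2$, and let $T_1,\dots,T_B\subseteq W$ satisfy $|T_k\setminus T_l|\ge2m$ for all $k\ne l$.
\begin{itemize}
\item[$(i)$] Multiplication by $\lambda_{T_k}$ is injective in degrees less than $m$.
\item[$(ii)$] If a nonzero homogeneous element of degree at most $m$ is a multiple of every $\lambda_{T_k}$, then its degree is at least $B$.
\end{itemize}
\end{lemma}
\begin{proof}
We use the standard commutation relation on the Boolean lattice \cite{Proctor}. Make the monomials of $\cR_T$ orthonormal. In degree $e$ we have $\lambda_T^*\lambda_T-\lambda_T\lambda_T^*=(|T|-2e)I$, so $\lambda_T$ is injective there if $e<|T|/2$. Let $H_T$ be a graded complement of $\lambda_T\cR_T$ in $\cR_T$. If $|T|\ge2m$, it follows that substituting $a=\lambda_T$ gives a map $H_T[a]\to\cR_T$ which is bijective in degrees at most $m$.

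Fix $k\ne l$, and apply this to $T=T_k\setminus T_l$ and $T'=T_l\setminus T_k$. In degrees at most $m$, we can identify $\cR_W$ with $M[a,a']$, where $M=H_T\otimes H_{T'}\otimes\cR_{W\setminus(T\cup T')}$. Under this identification,
\[
\lambda_{T_k}=a+\kappa,\qquad\lambda_{T_l}=a'+\kappa,
\]
where $\kappa=\lambda_{T_k\cap T_l}$ acts on $M$. Since $a+\kappa$ is monic in $a$, it is injective on $M[a,a']$. This proves $(i)$.

For the same reason, $a+\kappa$ is injective on the quotient $M[a,a']/(a'+\kappa)M[a,a']\cong M[a]$. So if $v$ is homogeneous of degree less than $m$ and $\lambda_{T_k}v$ is a multiple of $\lambda_{T_l}$, then $v$ is a multiple of $\lambda_{T_l}$. Now suppose the element in $(ii)$ has been written as $\lambda_{T_1}\cdots\lambda_{T_{l-1}}v$ with $v$ homogeneous. Cancelling the factors one at a time shows that $v$ is a multiple of $\lambda_{T_l}$. By induction, the element is a multiple of the product of all $B$ forms, which proves $(ii)$.
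\end{proof}

\subsection{Proof of Proposition \ref{prop:unc}}\label{app:unc}

Suppose that $|S|<\Lambda_t$. Set
\[
j=\lceil2t/\tau\rceil,\qquad m=4j,\qquad p=\frac{8m}{\tau N}.
\]
Then $2t\le j\le3t/\tau$. The assumption on $t$ gives $2j\le\tau N/2$ and $p\le96t/(\tau^2N)\le\tau/100$. In particular,
\[
B|S|<2^t,\qquad|S|\,p^B<1/4 .
\]
Let $S^+$ be the set of points within distance $2j$ of $S$. By Lemma \ref{lem:sep}, all $w_k$ vanish outside $S^+$. We have $|S^+|\le2^t(eN/2j)^{2j}$, and each point of $S^+$ has at least $\tau N/2$ zeros in every $A_{kl}$.

\paragraph{Step 1: The top layer.}
Identify a function $w$ with the element $\sum_yw(y)\prod_{i:y_i=1}\xi_i$ of $\cR_{\{1,\dots,N\}}$. Let $T_k=\{i:b_i^k=0\}$, so that $T_k\setminus T_l=A_{kl}$. By \eqref{eq:Lk}, the operator $I+L_k$ equals multiplication by $-\lambda_{T_k}$ plus terms that do not raise the degree.

Let $r$ be the largest degree that occurs in any $w_k$. Let $-v_k$ be the part of $w_k$ of degree $r$, and let $\Phi$ be the part of $\gamma$ of degree $r+1$. Then
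\begin{equation}\label{eq:top}
\Phi=\lambda_{T_k}v_k\qquad\text{for all }k,
\end{equation}
and some $v_k$ is nonzero. Choose a point $y^*\in S^+$ in its support, and let $Z$ be the set of zeros of $y^*$.

\paragraph{Step 2: A random restriction.}
Include each element of $Z$ in a set $W$ independently with probability $p$. Say that a point \emph{survives} if all of its ones in $Z$ belong to $W$. A point with $a$ ones in $Z$ survives with probability $p^a$. We claim that $W$ can be chosen so that:
\begin{itemize}
\item[(a)] $|W\cap A_{kl}|\ge2m$ for all $k\ne l$;
\item[(b)] every surviving point of $S^+$ has fewer than $m$ ones in $Z$;
\item[(c)] every surviving point of $S$ has fewer than $B$ ones in $Z$.
\end{itemize}
Indeed, $|W\cap A_{kl}|$ has mean at least $p\tau N/2=4m$. By the Chernoff bound, (a) fails with probability at most $B^2e^{-m/2}\le4^te^{-4t}<1/4$. Condition (b) fails with probability at most
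\[
|S^+|p^m\le2^t\Big(\frac{eN}{2j}\,p^2\Big)^{2j}=2^t\Big(\frac{16e\,p}{\tau}\Big)^{2j}\le2^{t-2j}<\frac14 .
\]
Condition (c) fails with probability at most $|S|p^B<1/4$. This proves the claim.

\paragraph{Step 3: Extracting a coefficient.}
Set $\xi_i=0$ for $i\in Z\setminus W$ in \eqref{eq:top}. The monomials that remain are those of surviving points, and $y^*$ is among them. Consider the surviving points in the supports of all the $v_k$. Among their sets of ones outside $Z$, choose a set $E$ that is minimal under inclusion.

View the restricted elements as polynomials in the variables outside $Z$ with coefficients in $\cR_W$. Let $\Phi^E$ and $v_k^E$ be the coefficients of $\prod_{i\in E}\xi_i$. By minimality, $v_k^{E\setminus\{i\}}=0$ for all $k$ and all $i\in E$. So \eqref{eq:top} gives
\[
\Phi^E=\lambda_{T_k\cap W}\,v_k^E\qquad\text{for all }k .
\]
Some $v_k^E$ is nonzero. It is homogeneous, and by (b) its degree is less than $m$. By (a), Lemma \ref{lem:alg} applies to the sets $T_k\cap W$. Part $(i)$ shows that $\Phi^E\ne0$, and part $(ii)$ shows that its degree is at least $B$. But each monomial of $\Phi^E$ comes from a surviving point of $S$, so by (c) its degree is less than $B$. This contradiction completes the proof. \qed

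\subsection{Proof of Proposition \ref{prop:beta}}\label{app:beta}

\paragraph{Step 1: Most points are typical.}
Let $\tau=\delta/8$. For large $n$, any two of the $b^k$ differ in at least $0.9\,\delta N$ coordinates. Interchange the symbols $0$ and $1$ in each of the features $1,\dots,N$ independently with probability $1/2$, and draw $y$ uniformly. Each coordinate in which $b^k$ and $b^l$ differ is then a zero of $y$ in $A_{kl}$ with probability $1/4$, independently of the others. By Hoeffding's inequality, there are fewer than $\tau N$ such zeros with probability at most $e^{-\delta N/50}$.

Hence, for some relabeling, the fraction of points that are not $\tau$-typical is at most $B^2e^{-\delta N/50}$. Relabeling permutes the targets $g_R$ and does not change $\beta$, so we fix this labeling.

\paragraph{Step 2: Changing one value of the target.}
Fix the seed and $R$, let $Q$ be the budget, and let $t$ be admissible in Proposition \ref{prop:unc}. Say that an input \emph{reads} $y$ if the post-processor queries $(0,y)$ or $(1,y)$ on that input. Call $y$ \emph{quiet} if three conditions hold: the training stage queries neither of these points, no input $(x_0,y')$ with atypical $y'$ reads $y$, and fewer than $\Lambda_t$ inputs read $y$. There are $2^{N+1}$ inputs, and each reads at most $Q$ points. So the fraction of points that are not quiet is at most
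\begin{equation}\label{eq:beta}
2^{1-n/2}+2QB^2e^{-\delta N/50}+2Q/\Lambda_t .
\end{equation}

Let $y$ be quiet, and let $S$ be the set of all $y'$ such that $(0,y')$ or $(1,y')$ reads $y$. On an input that does not read $y$, the executions for $R$ and $R^y$ are identical. Therefore $\gamma=\partial(f_R-f_{R^y})$ and $\partial\varphi_0^\nu(f_R-f_{R^y})$ both vanish outside $S$. The set $S$ consists of fewer than $\Lambda_t$ points, all typical. By \eqref{eq:dphi} and Proposition \ref{prop:unc}, $\gamma=0$. In particular, $\psi_R(y)=\psi_{R^y}(y)$. Thus $\beta$ is at most \eqref{eq:beta}.

\paragraph{Step 3: The choice of $t$.}
Put $c_0=10^{-4}\tau^3$ and $c_1=\tau^2/96$. Choose $c_2\in(0,1/6]$ such that, for $0<a\le c_2$,
\[
3a\log_2(1/a)\le\min\{c_0,\ c_1\sqrt a/4\}.
\]
If $B\le c_2N$, take $t=\lceil2B\log_2(N/B)\rceil\le3B\log_2(N/B)\le c_0N$. Then $2^t/B\ge(N/B)^B$, and
\begin{equation}\label{eq:smallB}
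\Lambda_t\ \ge\ \frac14\Big(\frac{c_1N}{3B\log_2(N/B)}\Big)^B\ \ge\ (N/B)^{B/2}\ \ge\ \nB^{1/4}.
\end{equation}
If $c_2N<B\le2^{c_0N/2}$, take $t=\lfloor c_0N\rfloor$. Since $c_1/c_0\ge2$, we get $\Lambda_t\ge\min\{2^{c_0N/2-1},2^{c_2N-2}\}$.

In both cases, $\Lambda_t\ge\nB^{2c}$ when $c$ is small and $n$ is large. If $Q\le\nB^c$, the last term of \eqref{eq:beta} is at most $2n^{-c}$. Since $Q,B\le2^{cn}$, the other two terms are exponentially small for small $c$. This gives $\beta\le4n^{-c}$. For fixed $B$, the first inequality in \eqref{eq:smallB} gives $\Lambda_t=\Omega((n/\log n)^B)$, and the second claim follows from \eqref{eq:beta} in the same way. \qed

\section{Proof of Theorem \ref{thm:frontier}}\label{app:frontier}

The implied constants below depend only on the quantities listed in the theorem, and we may assume that $\eps$ is small. Changing a model by at most $\eps$ at every point changes each group CDF by at most $\eps$ in $L^1$. It therefore changes the loss and the bias by $O(\eps)$.

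Let $m=\lceil1/\eps\rceil$. Divide $[0,1]^2$ into $m^2$ equal squares, and call the square containing $(f_*(x),\hat\pi(x))$ the cell of $x$. A stochastic matrix $\kappa$ from cells to the grid $\{0,1/m,\dots,1\}$ defines a randomized score. Its loss $\cL(\kappa)$ is linear in $\kappa$, and its bias $\Bias(\kappa)$ is convex.

\paragraph{Step 1: Discretization.}
Take a model with bias at most $b$ and loss at most $\cL^*(b)+\eps$, and round it to the grid. Let $\kappa^*$ be the conditional law of its score given the cell. The loss and the group CDFs are linear combinations of expectations of bounded functions of the score, multiplied by $\eta$, $1-\eta$, $\pi$ or $1-\pi$. Replacing $(\eta,\pi)$ by a corner of the cell changes these expectations by $O(\eps)$. After this replacement they are the same for the rounded model and for $\kappa^*$. Hence $\Bias(\kappa^*)\le b+O(\eps)$ and $\cL(\kappa^*)\le\cL^*(b)+O(\eps)$.

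\paragraph{Step 2: Estimation.}
The joint law of the cell, $G$ and $Y$ has at most $4m^2$ atoms. With $O(\eps^{-4})$ samples, its empirical version is within $\eps$ in total variation with probability at least $0.9$. The empirical loss and bias are then within $O(\eps)$ of the true ones, uniformly in $\kappa$. Minimize the empirical loss subject to an empirical bias of at most $b+C'\eps$, where $C'$ is large enough to make $\kappa^*$ feasible. The solution $\hat\kappa$ satisfies the bounds of Step 1 with larger constants.

\paragraph{Step 3: Derandomization.}
Fix $r$ with $2^r\ge m$. Draw a hash function $U$ whose values $U(x)$ are pairwise independent and uniform on $\{1/2^r,2/2^r,\dots,1\}$. Let $g(x)$ be the $U(x)$-quantile of the row of $\hat\kappa$ for the cell of $x$. At each $x$, the CDF of $g(x)$ is within $\eps$ of the CDF of that row. So the loss of $g$, and its group CDFs at each threshold, have means within $O(\eps)$ of those of $\hat\kappa$. By pairwise independence, their variances are $O(\sum_x\PP(X=x)^2)=O(\eps^2)$. Integrating over thresholds and applying Markov's inequality, with probability at least $0.9$ the loss and bias of $g$ are within $O(\eps)$ of those of $\hat\kappa$.

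\paragraph{Step 4: Explanation.}
Apply Theorem \ref{thm:upper} to $\eps+(1-2\eps)g$ with $\zeta=0.05$. On success, the resulting model takes values in $[0,1]$ and is within $2\eps$ of $g$. Each query to $g$ uses one evaluation of $f_*$ and one of $\hat\pi$. The three failure probabilities sum to $1/4$. \qed

\end{appendices}

\end{document}
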